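# Synergy Capacity: Pairwise spin models come within a logarithm of the minimum O-information, and no closer

Claude

*Autonomous unpublished manuscript*

## Abstract

Synergy among $n$ binary variables is often assessed with the O-information $\Omega$, whose lowest value, $-(n-2)$ bits, is attained by parity. Lower-order models have been reported to miss much of this structure. Here we determine how much of it they can hold. The infimum of $\Omega$ over pairwise Ising models is $-n+\log_2(\pi n/2)+o(1)$. For large spin systems with interactions of order at most $k\ge2$ and mean degree at most $d\ge1$, the infimum per spin is $-1+\Theta(\log(2+d/k^2)/d)$, with sharper estimates when $k$ is fixed or the graph is complete. We also find the exact limiting region of true and fitted O-information per spin for maximum-entropy fits of any fixed order $k\ge2$. In particular, a pairwise fit can turn an almost maximally redundant system into an almost maximally synergistic one. For Dirichlet-random systems with a fixed concentration parameter, the fitted O-information passes from zero to its true value at order $(1+o(1))\,n/2$.

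## Introduction

Models with few-body interactions are a standard way to describe systems with many components. Whether they can account for synergy, the dependence that appears only when several variables are observed together, is therefore a basic question for the study of complex systems. The O-information [1] makes the question quantitative: it is positive when redundancy prevails and negative when synergy does.

Liardi *et al.* [2] recently showed that large random systems have strongly negative O-information on average, whereas tree-structured models always have $\Omega\ge0$. They also found numerically that pairwise maximum-entropy fits underestimate synergy, and attributed this to the limited expressive power of pairwise models. Such models are known to support some synergy through frustration. The evidence for spins comes from triplets [3], computations on fewer than ten spins [4], and expansions around independence [5]. At the redundant extreme, pairwise interactions suffice to maximise the total correlation [6]. To our knowledge, the synergistic extreme has not been determined.

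In this work we prove lower bounds on the O-information of binary models without hidden variables, in terms of their order and connectivity, and construct models that match them. Pairwise models fall short of parity by only $\log_2 n+O(1)$ bits, and closing this gap requires interactions of order $\sqrt n$. We then establish how far the underestimation reported in Ref. [2] extends. For Dirichlet ensembles with a fixed parameter it persists up to order about $n/2$, while for other binary systems the error can have the opposite sign and be twice as large as any underestimate.

## Results

### Pairwise models come within a logarithm of maximal synergy

Let $\mathbf X=(X_1,\dots,X_n)$ take values in $\{\pm1\}^n$, and let $\mathbf X_{-i}$ omit $X_i$. Information is measured in bits, and $\log$ has base two. The O-information is

$$
\Omega=(n-2)H(\mathbf X)+\sum_i\big[H(X_i)-H(\mathbf X_{-i})\big]. \tag{1}
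$$

It equals $\mathrm{TC}-\mathrm{DTC}$, where the total correlation $\mathrm{TC}=\sum_iH(X_i)-H(\mathbf X)$ and its dual $\mathrm{DTC}=H(\mathbf X)-\sum_iH(X_i|\mathbf X_{-i})$ are non-negative. It also satisfies $|\Omega|\le n-2$ [1]. Rearranging gives

$$
n+\Omega=2\,\mathrm{TC}+\sum_iH(X_i|\mathbf X_{-i})+\sum_i\big[1-H(X_i)\big]. \tag{2}
$$

A highly synergistic system must thus have nearly unbiased spins, each almost determined by the others, and yet little total correlation.

A *model of order $k$* is a distribution $p\propto e^{f}$, where $f$ is a real multilinear polynomial of degree at most $k$. Ising models, with arbitrary couplings and fields, are the case $k=2$. Two spins are *neighbours* if they appear in a common term of $f$, which defines the interaction graph. Each class of models below includes its limit points, so that minima are attained.

Consider the antiferromagnet $f=-\beta(\sum_ix_i)^2$ with $n$ even. As $\beta\to\infty$ it becomes uniform on the configurations of zero magnetisation, and

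$$
\Omega=n-2\log\binom n{n/2}.
$$

For $n=100$ this is $-92.7$ bits, compared with $-98$ for parity. Our first result is that no Ising model improves on this example by more than a vanishing amount:

$$
\min_{\text{Ising}}\Omega=-n+\log\frac{\pi n}{2}+o(1)\qquad(n\to\infty). \tag{3}
$$

Raising the order helps slowly. Uniformly over $n,k\ge2$,

$$
\min_{\text{order }k}\Omega=-n+\log\Big(2+\frac n{k^2}\Big)+O(1). \tag{4}
$$

Hence any fixed order gains only a bounded number of bits over pairwise couplings. To come within a bounded number of bits of parity, an order proportional to $\sqrt n$ is necessary and sufficient. All proofs are given in *Methods*.

### Order and connectivity jointly limit synergy

The antiferromagnet couples every pair of spins, so it is natural to ask what sparse models can achieve. Let $k\ge2$ and $d\ge1$ be integers, and let $n$ be a multiple of $d+1$. Define $\gamma=\gamma(n,k,d)$ by

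$$
\min\Omega=-n+\frac{n}{d+1}\,\gamma ,
$$

where the minimum runs over models of order $k$ whose interaction graph has mean degree at most $d$.

We show that there are absolute constants $c,C>0$ such that, for all such $n,k,d$,

$$
c\log\Big(2+\frac d{k^2}\Big)\;\le\;\gamma\;\le\;\log\Big(2+\frac d{k^2}\Big)+C. \tag{5}
$$

The upper bound comes from disjoint cliques of $d+1$ spins. At every fixed order its leading constant is optimal as $d\to\infty$, because

$$
\gamma\ge\log d-26\qquad(k=2), \tag{6}
$$

$$
\gamma\ge\log d-Ck^2\log\log d\qquad(k\ge3,\ d\ge4). \tag{7}
$$

The lower bounds do not require $d+1$ to divide $n$.

Thus reaching $\Omega\le-(1-\varepsilon)n$ in large systems takes mean degree $(1+o(1))\,\varepsilon^{-1}\log\varepsilon^{-1}$ as $\varepsilon\to0$, at any fixed order. Modest connectivity already goes a long way. Disjoint antiferromagnetic groups of four spins give $\Omega\approx-0.29\,n$, which is below the large-$n$ mean of about $-0.28\,n$ for the uniform Dirichlet ensemble [2].

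The closest earlier bounds count stable configurations. Spink [7] proved Holzman's conjecture that a quadratic function on the cube has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima, and Ref. [8] bounds the fixed points of signed Boolean networks. Our setting also allows biased spins and finite temperatures. Our proof yields a sparse counterpart of Spink's theorem as well: an Ising model of mean degree at most $d$ has at most

$$
2^n\big(2^{13}/\sqrt d\big)^{n/d} \tag{8}
$$

strict local energy minima. Disjoint cliques show that only the constant $2^{13}$ can be improved.

### Lower-order fits can create synergy

We now turn from what a model can represent to what a fit reports. Let $p^{(k)}$ be the distribution of largest entropy that shares with $p$ all marginals on at most $k$ spins. For three variables, $\Omega$ is the joint entropy plus terms fixed by the pairwise marginals, so $\Omega(p^{(2)})\ge\Omega(p)$ [9, 10]. The experiments of Ref. [2] show the same tendency in larger systems.

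This inequality fails in general. Place seven spins on the points of the Fano plane, choose one of its seven lines uniformly, and set exactly the spins on that line to $+1$. The pairwise fit is uniform on all 35 triples, and

$$
\Omega(p)\approx+1.28,\qquad \Omega(p^{(2)})\approx-3.36 .
$$

Using the hyperplanes of a binary projective space with $n=2^m-1$ points gives

$$
\Omega(p)=n-2\log n-o(1),\qquad \Omega(p^{(2)})=-n+\log\frac{\pi n}2+o(1). \tag{9}
$$

The system is almost maximally redundant, while its fit attains the limit in Eq. (3). The S-information $\mathrm{TC}+\mathrm{DTC}$ gives no warning, since it is the same for both distributions.

One constraint survives. For every binary distribution and every $k\ge2$,

$$
\Omega(p^{(k)})\le\tfrac12\big[n+\Omega(p)\big]. \tag{10}
$$

To leading order there is no other. For each fixed $k\ge2$, the possible limits of $\big(\Omega(p)/n,\ \Omega(p^{(k)})/n\big)$ as $n\to\infty$ form exactly the quadrilateral

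$$
\big\{(u,v)\in[-1,1]^2:\ v\le(1+u)/2\big\}. \tag{11}
$$

A fit can therefore lose up to one bit of net synergy per spin, and it can add up to two.

### Random systems hide their synergy up to order $n/2$

Finally, draw $p$ from the symmetric Dirichlet distribution with a fixed parameter $\alpha>0$. Its expected O-information is negative and linear in $n$ [2]. We show that, with probability tending to one and simultaneously for all $k$,

$$
\Omega(p^{(k)})=
\begin{cases}
o(1), & k\le n/2-2\sqrt{n\ln n},\\
\Omega(p)+o(1), & k\ge n/2+2\sqrt{n\ln n}.
\end{cases} \tag{12}
$$

The loss seen numerically in pairwise fits of this ensemble thus extends to order $(1-o(1))\,n/2$, and no further.

## Discussion

### Capacity and inference

Our results separate two reasons why a binary model might miss synergy. One is a lack of capacity, and Eqs. (3)–(7) show that this is a mild limitation once connectivity is large. The other is that the matched marginals do not determine the synergy of the data. This second reason explains Eq. (12), and by Eq. (11) it can produce errors of either sign. A negative O-information in a fitted Ising model is therefore not, by itself, evidence that the data are synergy-dominated.

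### Limitations and future work

We have considered fully observed binary variables, and we have measured synergy only through its balance with redundancy. The extremal models are zero-temperature limits, although finite couplings approach them arbitrarily closely. The constants are not optimised, so Eqs. (6)–(8) are informative only for very large $d$.

Two gaps remain. When $k$ grows with $d$ on a sparse graph, Eq. (5) in general determines $\gamma$ only up to a constant factor. We have also not shown that the antiferromagnet is exactly optimal for each even $n$, which Spink's theorem makes plausible.

### Conclusion

Pairwise spin models can hold all but a logarithmic number of bits of the largest possible net synergy, and this deficit is unavoidable. Whether a fitted model holds the right amount depends on the system being fitted.

## Methods

### Preliminaries

Write $D(\cdot\|\cdot)$ for relative entropy and $h$ for binary entropy. Since $\Omega$ is continuous, it suffices to prove the lower bounds for $p\propto e^f$ with finite coefficients.

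Let $g_i$ be the sign of the polynomial multiplying $x_i$ in $f$, with $\operatorname{sgn}0=1$. It depends only on the neighbours of $i$. We call the sign of a polynomial of degree at most $k-1$ a *threshold function*. This class contains every $g_i$ and is closed under fixing inputs. For $k=2$, each threshold function becomes non-decreasing after reversing some of its inputs.

The value $g_i$ is a most likely value of $X_i$ given $\mathbf X_{-i}$, and $h(e)\ge2e$ for $e\le1/2$. Let $\mu$ be the product of the marginals of $p$, so that $\mathrm{TC}=D(p\|\mu)$. Then Eq. (2) gives

$$
n+\Omega\ge2D(p\|\mu)+2\sum_ip(X_i\ne g_i)+\sum_i[1-H(X_i)]. \tag{13}
$$

A product distribution with means $m_i$ can be sampled as follows: *pin* each spin independently to $\operatorname{sgn}m_i$ with probability $|m_i|$, and choose the other spins uniformly.

For a function $g$ with values $\pm1$, let $\mathrm{Inf}_j(g)$ be the probability that flipping input $j$ changes $g$ at a uniformly random point. Put $\mathrm{Inf}(g)=\sum_j\mathrm{Inf}_j(g)$. We quote two results about the sign $g$ of a polynomial of degree at most $a\ge1$ in $m$ variables.

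- **Influence bound** [11]. $\mathrm{Inf}(g)\le8a\sqrt m$.
- **Restriction lemma** [12]. Let $0<r,\delta\le1/16$. Leave each input free independently with probability $r$, and fix the others uniformly at random. Except with probability at most $(\sqrt r+\delta)(\log r^{-1}\log\delta^{-1})^{O(a^2)}$, the restricted function equals a constant on all but a fraction $\delta$ of its inputs.

Neither is used for the pairwise results, Eqs. (3), (6) and (8).

### Construction of synergistic models

Take $m$ spins, and let $|x|$ count those equal to $+1$. Put $j=\min(\lfloor k/2\rfloor,\lceil\sqrt m\rceil)$ and

$$
f(x)=-\beta\prod_{a=0}^{j-1}\big(|x|-\lfloor m/2\rfloor-2a\big)^2 .
$$

This model has order $2j\le k$. As $\beta\to\infty$ it becomes uniform on the zero set $Z$ of $f$. All points of $Z$ have the same parity, so each spin is determined by the others. Hence

$$
m+\Omega\le2(m-\log|Z|).
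$$

The $j$ values of $|x|$ on $Z$ are within $O(\sqrt m)$ of $m/2$. Stirling's formula gives $|Z|\ge c'j2^m/\sqrt m$ for an absolute constant $c'>0$, so $m+\Omega\le\log(2+m/k^2)+O(1)$. For $k=2$ it gives $m+\Omega\le\log(\pi m/2)+o(1)$.

Taking $m=n$ proves the upper bounds in Eqs. (3) and (4). Since $\Omega$ adds over independent blocks, taking $m=d+1$ proves the upper bound in Eq. (5).

### Lower bounds for fully connected models

We may assume $n+\Omega\le\lambda:=\log n+2$, as otherwise Eqs. (3) and (4) hold as lower bounds. All error terms in this subsection are uniform in $k$.

Put $\eta=n^{-1/4}$, and let $A$ be the set of configurations with $x_i\ne g_i$ for at most $\eta n$ indices. By Eq. (13) and Markov's inequality,

$$
1-p(A)\le\frac{\lambda}{2\eta n}=O(n^{-3/4}\log n). \tag{14}
$$

Next we show that $A$ is rare under $\mu$. Pinsker's inequality gives $1-H(X_i)\ge m_i^2/2$, so $\sum_i|m_i|\le\sqrt{2n\lambda}$. By Hoeffding's inequality, the probability that more than $\eta n$ spins are pinned is at most $e^{-\sqrt n}$ for large $n$.

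Fix a pinned set of size at most $\eta n$. Let $V$ be its complement, on which the spins are uniform, and put $W=\sum_{i\in V}x_ig_i$. On $A$ we have $W\ge(1-3\eta)n$.

We bound $\mathbb E W^2$ by an argument from the study of average sensitivity [13]. Write $\partial_jg=(g|_{x_j=1}-g|_{x_j=-1})/2$. Since $g_i$ does not depend on $x_i$, averaging first over $x_i$ and $x_j$ gives, for $i\ne j$ in $V$,

$$
\mathbb E[x_ig_i\,x_jg_j]=\mathbb E[\partial_jg_i\,\partial_ig_j]\le\tfrac12\big[\mathrm{Inf}_j(g_i)+\mathrm{Inf}_i(g_j)\big].
$$

Here the influences refer to the functions with the pinned spins fixed. Thus $\mathbb EW^2\le n(1+J)$, where $J$ is the largest total influence of a threshold function of $n$ variables. Applying Markov's inequality to $W^2$ and averaging over the pinned set yields

$$
\mu(A)\le(1+o(1))\frac{1+J}{n}.
$$

Data processing gives $D(p\|\mu)\ge p(A)\log(1/\mu(A))-h(p(A))$. Together with Eqs. (13) and (14), this implies

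$$
n+\Omega\ge2\log\frac n{1+J}-o(1). \tag{15}
$$

A non-decreasing $g$ has $\mathrm{Inf}(g)=\mathbb E[g\sum_jx_j]$. For $k=2$ it follows that $J\le\mathbb E|\sum_jx_j|=(1+o(1))\sqrt{2n/\pi}$, which proves Eq. (3). For general $k$ the influence bound gives $1+J\le8k\sqrt n$. Since also $n+\Omega\ge0$, Eq. (4) follows.

### Lower bounds for sparse models

The proof erases spins gradually. If a prediction $g_i$ survives many erasures, then $X_i$ contributes substantially to the chain rule for the total correlation. If it does not, the neighbourhood of $i$ is in a configuration that is rare under $\mu$, which also costs total correlation.

#### An erasure inequality

In this part and the next two, consider the following data:

- a graph on a non-empty set $U$, with neighbourhoods $N_i$ and degrees at most a real number $\Delta\ge1$;
- a threshold function $g_i$ of the spins in $N_i$, for each $i\in U$;
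- a product distribution $\mu$ on $\{\pm1\}^U$ whose means satisfy $|m_i|\le1/2$;
- an arbitrary distribution $q$ on $\{\pm1\}^U$.

Put $\mathcal E=D(q\|\mu)+\sum_iq(X_i\ne g_i)$. For given $k$, let $y(\Delta)\ge0$ be the infimum of $\Delta\mathcal E/|U|$ over all such data.

Give the spins independent erasure times $T_j$, uniform on $[0,1]$ and independent of $\mathbf X$. Let $S_t=\{j:T_j>t\}$. Say that $g_i$ is *determined* at time $t$ if it is constant on the configurations that agree with $\mathbf X$ on $S_t\cap N_i$. Let $\tau_i$ be the first time at which this fails, with $\tau_i=1$ if it never does. Note that $\tau_i$ does not depend on $T_i$.

Apply the chain rule in decreasing order of erasure time, as in the area theorem of coding theory [14]. With subscripts denoting marginals, for every $t>0$,

$$
D(q\|\mu)=\mathbb E\,D(q_{S_t}\|\mu_{S_t})+\sum_i\int_0^{\min(t,1)}\mathbb E_q\,D\big(q(X_i|\mathbf X_{S_s\setminus\{i\}})\,\big\|\,\mu_i\big)\,ds .
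$$

On the event $\tau_i>s$, the observed spins fix $g_i$. Let $e$ be the conditional probability that $X_i\ne g_i$. As $\mu_i$ gives each value mass at most $3/4$, Pinsker's inequality bounds the divergence in the integrand below by $2(1/4-e)_+^2\ge1/8-e$. The integrand is therefore at least $\Pr_q(\tau_i>s)/8-q(X_i\ne g_i)$, and

$$
\mathcal E\ge\mathbb E\,D(q_{S_t}\|\mu_{S_t})+\frac18\sum_i\mathbb E_q\min(\tau_i,t). \tag{16}
$$

Each spin belongs to at most $\Delta$ neighbourhoods, and $\mu$ is a product. Shearer's inequality for relative entropy [15] gives, for every $S\subseteq U$,

$$
\Delta\,D(q_S\|\mu_S)\ge\sum_iD(q_{S\cap N_i}\|\mu_{S\cap N_i}).
$$

Given the erasure times, $\max(\tau_i,t)$ is a function of $\mathbf X_{S_t\cap N_i}$. For a positive function $F$, the variational formula for relative entropy thus gives

$$
\mathbb E\,D(q_{S_t\cap N_i}\|\mu_{S_t\cap N_i})\ge\mathbb E_q\log F(\max(\tau_i,t))-\log\mathbb E_\mu F(\max(\tau_i,t)).
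$$

Write $\tau$ for $\tau_i$ with $i$ uniform in $U$. Substituting the last two inequalities into Eq. (16) yields

$$
\frac{\Delta\mathcal E}{|U|}\ge\mathbb E_q\Big[\frac\Delta8\min(\tau,t)+\log F(\max(\tau,t))\Big]-\max_i\log\mathbb E_\mu F(\max(\tau_i,t)). \tag{17}
$$

In particular, suppose that $t<1$ and $\Pr_\mu(\tau_i\le t)\le\rho$ for all choices of the data. Take $F(t)=1/\rho$ and $F(s)=1$ for $s>t$. Then $\mathbb E_\mu F\le2$, so

$$
y(\Delta)\ge\min\{\Delta t/8,\ \log(1/\rho)\}-1. \tag{18}
$$

#### Pairwise interactions

Let $k=2$. Fix $i$, and reverse inputs so that $g_i$ is non-decreasing. For $s<1$, let $\mu^\pm$ be the law on $N_i$ obtained from $\mu$ by overwriting the spins erased by time $s$ with $\pm1$. Then

$$
\Pr_\mu(\tau_i\le s)=\mu^+(g_i=1)-\mu^-(g_i=1).
$$

Each coordinate of $\mu^\pm$ has $\chi^2$-divergence at most $3s^2$ from the corresponding coordinate of $\mu$. So $\mu^\pm$ has relative entropy at most $3\Delta s^2$ nats from $\mu_{N_i}$. Two applications of Pinsker's inequality give

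$$
\Pr_\mu(\tau_i\le s)\le s\sqrt{6\Delta}\le3s\sqrt\Delta .
$$

This bound also holds trivially for $s\ge1$. With $F(s)=(t/s)^2$ it gives

$$
\mathbb E_\mu F(\max(\tau_i,t))=\int_t^\infty\frac{2t^2}{s^3}\Pr_\mu(\tau_i\le s)\,ds\le6t\sqrt\Delta .
$$

Put $L=\Delta t$ and $\Lambda=\Delta\tau$. For every $L>0$, Eq. (17) becomes

$$
\frac{\Delta\mathcal E}{|U|}\ge\frac12\log\Delta-\log(6L)+\mathbb E_q\Big[\frac18\min(\Lambda,L)-2\log_+\frac\Lambda L\Big],
$$

where $\log_+=\max(\log,0)$.

Now average over an independent $L\ge24$ with $\Pr(L>s)=24/s$ for $s\ge24$. For each value of $\Lambda$,

$$
\frac18\,\mathbb E_L\min(\Lambda,L)\ge3\ln_+\frac\Lambda{24}\ge2\log_+\frac\Lambda{24}\ge2\,\mathbb E_L\log_+\frac\Lambda L .
$$

The bracket therefore has non-negative mean. Since $\mathbb E\log(6L)=\log(144e)<9$, we conclude that

$$
2y(\Delta)\ge\log\Delta-18\qquad(k=2). \tag{19}
$$

#### Higher-order interactions

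Let $\rho_0(r)$ be the largest probability that a threshold function of at most $\Delta$ variables is non-constant after each input is left free with probability $r$ and otherwise fixed uniformly.

Under $\mu$, generate the spins not erased by time $t\le1/2$ by pinning. Conditional on the pinned set, each other spin is independently erased with probability

$$
\frac{t}{t+(1-t)(1-|m_j|)}\le2t,
$$

and is otherwise uniform. Erasing more spins cannot make a non-constant function constant. Hence $\Pr_\mu(\tau_i\le t)\le\rho_0(2t)$. We estimate $\rho_0$ in two ways.

First take $\Delta$ larger than a suitable absolute constant, $t=4\log\Delta/\Delta$ and $\delta=\Delta^{-48}$. By the Chernoff bound, a restriction of rate $2t$ leaves fewer than $48\log\Delta$ free inputs, except with probability $\Delta^{-48}$. A function of so few inputs is constant if it is constant outside a fraction $\delta$ of them. The restriction lemma thus gives $\rho_0(2t)\le\Delta^{-1/2}(\log\Delta)^{O(k^2)}$, and Eq. (18) gives

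$$
2y(\Delta)\ge\log\Delta-O(k^2\log\log\Delta). \tag{20}
$$

For the second estimate, let $R$ be the set of free inputs. If the restricted function is non-constant, then for some $j\in R$ it changes along one of the $2^{|R|-1}$ edges in direction $j$. The probability of being non-constant is therefore at most

$$
\sum_j\mathrm{Inf}_j(g)\,\mathbb E\big[\mathbf 1_{j\in R}\,2^{|R|-1}\big]\le8k\sqrt\Delta\;r\,e^{r\Delta}.
$$

Suppose that $\ell:=\log(\sqrt\Delta/k)\ge80$, and take $L=\Delta t=\ell/5$. Then $\rho_0(2t)\le16Le^{2L}2^{-\ell}\le2^{4-\ell/5}$. Eq. (18) gives

$$
y(\Delta)\ge\ell/40-1\ge\ell/80. \tag{21}
$$

#### From maximum degree to mean degree

Return to a model $p$ of order $k$ whose graph $G$ has mean degree at most $d$, and let $\mu$ again be the product of its marginals. Let $B=\{i:|m_i|>1/2\}$. Each $i\in B$ has $1-H(X_i)\ge1-h(1/4)>1/6$.

Suppose that $U$ avoids $B$ and induces a subgraph with degrees at most $\Delta$. By the chain rule, $D(p\|\mu)$ is at least the average of $D(q\|\mu_U)$ over the conditional laws $q$ of $\mathbf X_U$ given the other spins. Fixing those spins turns each $g_i$, $i\in U$, into a threshold function of its neighbours in $U$. Hence Eq. (13) gives

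$$
n+\Omega\ge\frac{|B|}6+\frac{2|U|\,y(\Delta)}\Delta. \tag{22}
$$

We first prove the lower bound in Eq. (5). Put $\Delta=2d$ and $\ell=\log(\sqrt\Delta/k)$. There are three cases.

- If $|B|\ge n/4$, then $n+\Omega\ge n/24$, which suffices.
- If $|B|<n/4$ and $\ell\ge80$, let $U$ consist of the vertices outside $B$ with degree at most $2d$. Then $|U|\ge n/4$, and Eqs. (21) and (22) give $n+\Omega\ge n\ell/(320d)$, which suffices.
- If $\ell<80$, then $\log(2+d/k^2)$ is bounded, so it suffices to show $\gamma\ge1$. By Turán's theorem, $G$ has an independent set $I$ of size at least $n/(d+1)$. Its spins are conditionally independent given the others, so $\mathrm{TC}\ge\sum_{i\in I}[H(X_i)-H(X_i|\mathbf X_{-i})]$. Eq. (2) then gives $n+\Omega\ge|I|$.

For Eqs. (6) and (7) we cannot afford to lose a constant factor. We instead remove vertices of largest degree, a device used in bounds on independent sets [16].

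By Eqs. (19) and (20), we have $2y(\Delta)\ge\log\Delta-K$ for all $1\le\Delta\le2d$. Here $K=18$ for $k=2$, and $18\le K=O(k^2\log\log d)$ for $k\ge3$ and $d\ge4$. Delete from $G$ all edges that meet $B$. Since $(\log\Delta-K)/\Delta\le1/6$, Eq. (22) applied to $U\setminus B$ gives

$$
(n+\Omega)\ln2\ge|U|\,\frac{\ln\Delta-\kappa}{\Delta},\qquad\kappa:=K\ln2, \tag{23}
$$

for *every* set $U$ that induces degrees at most $\Delta\in[1,2d]$ in the new graph.

We claim that

$$
n+\Omega\ge n\,\frac{\log d-K-8}{d}. \tag{24}
$$

Put $x_0=e^{\kappa+5}$. If $d<x_0$ the right-hand side is negative, so assume $d\ge x_0$. Define

$$
\Psi(x)=
\begin{cases}
(3-x/x_0)/x_0,&0\le x\le x_0,\\
(\ln x-\kappa-3)/x,&x\ge x_0.
\end{cases}
$$

This function is positive, decreasing, convex and continuously differentiable. Among non-empty sets $U$ whose induced mean degree $x$ is at most $d$, choose one that maximises $|U|\Psi(x)$. Then $|U|\Psi(x)\ge n\Psi(d)$.

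Let $M$ be the largest induced degree. If $M>0$, removing a vertex of that degree lowers the mean degree by $(2M-x)/(|U|-1)$. Maximality and convexity then give $|\Psi'(x)|(2M-x)\le\Psi(x)$. So in all cases

$$
M\le\Delta:=\tfrac12\big(x+\Psi(x)/|\Psi'(x)|\big).
$$

If $x\le x_0$, then $\Delta=3x_0/2$, and $(\ln\Delta-\kappa)/\Delta\ge10/(3x_0)\ge\Psi(x)$.

If $x>x_0$, put $z=\ln x-\kappa-3\ge2$. Then $\Delta=x\,[1+1/(2z-2)]$, and

$$
\frac{\ln\Delta-\kappa}\Delta\ge\frac{z+3}\Delta\ge\frac zx=\Psi(x).
$$

In both cases $1\le\Delta\le3d/2$. Eq. (23) now gives $(n+\Omega)\ln2\ge n\Psi(d)$. This proves Eq. (24), and hence Eqs. (6) and (7).

To obtain Eq. (8), let $p$ be uniform on the $N\ge1$ strict local maxima of a quadratic $f$, and let $\mu$ be uniform on the cube. Then $X_i=g_i$ almost surely. Eq. (22) holds with $B=\emptyset$ and with $2D(p\|\mu)=2(n-\log N)$ in place of $n+\Omega$. Hence so does Eq. (24) with $K=18$, which is Eq. (8).

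### O-information of maximum-entropy fits

The fit $p^{(k)}$ has the same single-spin marginals as $p$ and at least as much entropy. By Eq. (2),

$$
\Omega(p^{(k)})\le\mathrm{TC}(p^{(k)})\le\mathrm{TC}(p)\le\tfrac12[n+\Omega(p)].
$$

This proves Eq. (10), and shows that all limits lie in the region (11).

Let $\sigma_w$ be uniform on the layer $|x|=w$. Any distribution with the pairwise marginals of $\sigma_w$ is supported on this layer, because $|x|$ has mean $w$ and variance zero. Hence, for $k\ge2$, any $p$ with the same $k$-spin marginals as $\sigma_w$ has $p^{(k)}=\sigma_w$. On a layer each spin is determined by the others, so such a $p$ satisfies

$$
\Omega(p)=n\,h(w/n)-2H(p),\qquad \mathrm{TC}+\mathrm{DTC}=n\,h(w/n). \tag{25}
$$

For the projective example, index the spins by the $n=2^m-1$ non-zero vectors of $\mathbb F_2^m$. Each of the $n$ hyperplanes contains $w=(n-1)/2$ of them. The law $p$ of a random hyperplane is invariant under the doubly transitive group $\mathrm{GL}_m(\mathbb F_2)$. Its pairwise marginals therefore equal those of its average over all permutations, which is $\sigma_w$. Applying Eq. (25) with entropies $\log n$ and $\log\binom nw$ gives Eq. (9). The case $m=3$ is the Fano plane.

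For fixed $k\ge2$, the four corners of the region (11) are attained as follows.

| System | Fit | Limit $(u,v)$ |
|---|---|---|
| $n$ copies of a fair bit | itself | $(1,1)$ |
| parity, with $n>k$ | uniform | $(-1,0)$ |
| $\sigma_{\lfloor n/2\rfloor}$ | itself | $(-1,-1)$ |
| a law on at most $(n+1)^k$ points with the $k$-spin marginals of $\sigma_{\lfloor n/2\rfloor}$ | $\sigma_{\lfloor n/2\rfloor}$ | $(1,-1)$ |

The last law exists by Carathéodory's theorem, and Eq. (25) gives it $\Omega=n-O(k\log n)$.

For independent blocks, the product of the fits has the required marginals. By subadditivity it also has the largest entropy, so it is the fit of the product. As $\Omega$ adds over blocks, combining the four systems in suitable proportions gives every point of the region.

### Fits of Dirichlet-random systems

Write $p(x)=w_x/\sum_yw_y$, where the $w_x$ are independent Gamma variables with shape $\alpha$ and mean one. Let $P$ be the orthogonal projection onto polynomials of degree at most $k$, and let $Q$ be the complementary projection. In the basis of configurations,

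$$
\sum_yP_{xy}^2=P_{xx}=2^{-n}\sum_{j\le k}\binom nj,\qquad\sum_yQ_{xy}^2=1-P_{xx}.
$$

By Hoeffding's inequality, the rows of $P$ have Euclidean norm at most $n^{-4}$ in the first range of Eq. (12). The same holds for the rows of $Q$ in the second range.

Let $\zeta_y$ stand for either $w_y-1$ or $\ln w_y-\mathbb E\ln w_y$. These variables are centred and have finite exponential moments near zero. So there is $s=s(\alpha)>0$ with $\mathbb E\exp(\pm s\sum_ya_y\zeta_y)\le2$ whenever $\sum_ya_y^2\le1$. Apply Markov's inequality and a union bound over $x$ and $k$, noting that $P$ fixes constants. With probability tending to one,

$$
\|Pw-1\|_\infty=O(n^{-3})\ \text{ in the first range},\qquad\|Q\ln w\|_\infty=O(n^{-3})\ \text{ in the second},
$$

with constants depending only on $\alpha$.

In the first range, $Pw/\sum_yw_y$ is a probability distribution with the $k$-spin marginals of $p$. Its ratio to the uniform distribution is $1+O(n^{-3})$, so its entropy is $n-O(n^{-6})$. The entropy of $p^{(k)}$ is at least as large. Every binary distribution satisfies $\mathrm{TC}\le n-H(\mathbf X)$ and, since $H(\mathbf X_{-i})\le n-1$, also $\mathrm{DTC}\le(n-1)(n-H(\mathbf X))$. Thus $\Omega(p^{(k)})=O(n^{-5})$.

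In the second range, $q\propto\exp(P\ln w)$ is a model of order $k$ with $q/p=1+O(n^{-3})$, so $D(p\|q)=O(n^{-6})$. The maximum-entropy fit minimises $D(p\|\cdot)$ among models of order $k$ [17]. By Pinsker's inequality, $p^{(k)}$ is therefore within total variation $\epsilon=O(n^{-3})$ of $p$. Each entropy in Eq. (1) then changes by at most $\epsilon n+h(\epsilon)=O(n^{-2})$. Hence $\Omega(p^{(k)})=\Omega(p)+O(1/n)$, which completes the proof of Eq. (12).

## References

1. F. E. Rosas, P. A. M. Mediano, M. Gastpar and H. J. Jensen, Phys. Rev. E **100**, 032305 (2019).
2. A. Liardi, F. E. Rosas, D. Marinazzo, T. F. Varley, M. Gastpar and P. A. M. Mediano, *Statistical Dark Matter: Synergy is everywhere but is hard to capture*, arXiv:2610.03764 (2026).
3. H. Matsuda, Phys. Rev. E **62**, 3096 (2000).
4. E. Caprioglio, P. A. M. Mediano and L. Berthouze, Phys. Rev. Lett. **136**, 127401 (2026).
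5. G. Menesse *et al.*, *Interaction-order decomposition as a unifying framework for multivariate information measures*, arXiv:2612.30410 (2026).
6. N. Ay and A. Knauf, *Maximizing multi-information*, arXiv:math-ph/0702002.
7. H. Spink, *Local maxima of quadratic Boolean functions*, arXiv:1310.1570.
8. M. Gadouleau, A. Richard and S. Riis, *Fixed points of Boolean networks, guessing graphs, and coding theory*, arXiv:1409.6144.
9. F. Rosas, V. Ntranos, C. J. Ellison, S. Pollin and M. Verhelst, Entropy **18**, 38 (2016).
10. N. Van Santen, Y. Rosseel and D. Marinazzo, arXiv:2611.08131 (2026).
11. OpenAI, *Average sensitivity of polynomial threshold functions*, preprint, github.com/openai/math (2026).
12. V. Kabanets, D. M. Kane and Z. Lu, *A polynomial restriction lemma with applications*, ECCC TR17-026 (2017).
13. P. Harsha, A. Klivans and R. Meka, Theory of Computing **10**, 1 (2014).
14. A. Ashikhmin, G. Kramer and S. ten Brink, IEEE Trans. Inf. Theory **50**, 2657 (2004).
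15. M. Madiman and P. Tetali, IEEE Trans. Inf. Theory **56**, 2699 (2010).
16. A. Dhawan, O. Janzer and A. Methuku, *Independent sets and colorings of $K_{t,t,t}$-free graphs*, preprint (2025).
17. I. Csiszár and P. C. Shields, *Information Theory and Statistics: A Tutorial* (Now Publishers, 2004), Sec. 3.
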